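# The Exact Minimax Risk for the Factor Subspace in High-Dimensional Gaussian Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the idiosyncratic covariance of an approximate factor model is unstructured, the factor subspace is not identified and need not equal the leading eigenspace of the covariance matrix. We study what this costs under squared Frobenius loss, for $n$ Gaussian observations of dimension $p$, $k$ factors of strength at least $\lambda$, and idiosyncratic eigenvalues in $[b_0,b_1]$. Suppose that $p/n$ exceeds $1-b_0/b_1$ by a fixed margin, and that $n/k$ and $\lambda/(b_1\sqrt{p/n})$ exceed a constant depending only on that margin. We show that the cost is then exactly zero in finite samples. The minimax risk equals the risk of principal component analysis at one explicit distribution, and no other estimator attains it. The threshold $1-b_0/b_1$ is sharp: below it, for fixed $k$ and strong factors, we find the leading term of a strictly positive asymptotic cost. The proof rests on a correlation inequality for sample eigenvectors.

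## 1 Introduction

Large panels of economic and financial series are routinely summarized by a few latent factors. The approximate factor model of Chamberlain and Rothschild (1983) allows the errors left over by these factors to be correlated, provided that their covariance has bounded spectrum. An observation then has covariance
$$
\Sigma=U\Lambda U^T+\Sigma_e,\qquad b_0I_p\preccurlyeq\Sigma_e\preccurlyeq b_1I_p .
$$
The $k$ orthonormal columns of $U$ span the factor subspace, and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_k)$ contains the factor strengths.

Kim and Lee (2026) place a prior on $(U,\Lambda,\Sigma_e)$ and study the regime $p/n\to\infty$. Their eigenvector theorem bounds the posterior error of the $j$th direction by $O(p/(n\lambda_j))$ plus a remainder. A later version of their paper changes the prior and adds a bound of the same order for the subspace. Their parameter of interest is $U$, whereas the bounds concern the eigenvectors of $\Sigma$, and a perturbation argument connects the two. This leaves two questions. How far can the error be reduced? And how much harder is the factor subspace, which is not identified, than the leading eigenspace, which is?

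The asymptotic error of principal component analysis (PCA) is well understood (Bai, 2003; Paul, 2007; Bloemendal et al., 2016; Wang and Fan, 2017). Nonasymptotic lower bounds for the leading eigenspace are due to Cai et al. (2013) and Vu and Lei (2013), and for general spectra to Wahl (2020, 2021). Zhang et al. (2022) treat the factor subspace under diagonal heteroskedastic noise. These lower bounds are sharp only up to constant factors, so they cannot separate the two targets in high dimension.

In this paper we determine the minimax risk for the factor subspace as an identity, with no remainder term. The idea is that the idiosyncratic covariance can turn the leading eigenvectors away from $U$ only by also raising the leading eigenvalues, which makes estimation easier. When $p/n$ is large enough, the second effect outweighs the first.

We make three contributions.

First, suppose that $p/n\ge 1-b_0/b_1+\eta$, $n\ge Ck$ and $\lambda\ge Cb_1\sqrt{p/n}$, where $\lambda$ is a lower bound on the strengths and $C$ depends only on $\eta>0$. We prove that the least favorable idiosyncratic covariance is $b_0UU^T+b_1(I_p-UU^T)$, and that the two targets have the same minimax risk.

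Second, we show that $1-b_0/b_1$ cannot be lowered. For fixed $k$ and strong factors, we compute the leading term of the difference between the two risks below this threshold.

Third, in the asymptotic regime of Kim and Lee, we prove the exact result for prescribed unequal strengths. This shows how far their eigenvector bound can be improved, by any method.

Section 2 defines the two targets, Section 3 constructs the priors used for the lower bounds, and Section 4 states the results. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Identification Target

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $s_j(\cdot)$ for the $j$th largest singular value, and $\mathrm{etr}(\cdot)=\exp\mathrm{tr}(\cdot)$. The Stiefel manifold is $\mathbb V_{p,k}$ and the orthogonal group is $O_p$. A matrix is *ordered* if it is diagonal with nonincreasing diagonal entries. Throughout, $1\le k<\min(n,p)$.

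Let $Y$ be the $p\times n$ data matrix. The matrix $W=YY^T$ has eigenvalues $w_1\ge\cdots\ge w_p$ and orthonormal eigenvectors $\hat\xi_1,\ldots,\hat\xi_p$. The PCA estimator is $\hat P=\sum_{i\le k}\hat\xi_i\hat\xi_i^T$.

An *estimator* $\tilde P$ is a possibly randomized function of $Y$ whose values are orthogonal projections of rank $k$. A posterior draw of $UU^T$ is an estimator in this sense, even if the prior depends on the data. Two projections of rank $k$ satisfy $\|\tilde P-P\|_F^2=2k-2\,\mathrm{tr}(\tilde PP)$.

### 2.2 Approximate Factor Model

The columns of $Y$ are independent $N_p(0,\Sigma)$ vectors with $\Sigma=U\Lambda U^T+\Sigma_e$. For $0<b_0<b_1$ and $\lambda>b_1-b_0$, the parameter space is
$$
\Theta=\{(U,\Lambda,\Sigma_e):\ U\in\mathbb V_{p,k},\ \ \lambda_1\ge\cdots\ge\lambda_k\ge\lambda,\ \ b_0I_p\preccurlyeq\Sigma_e\preccurlyeq b_1I_p\}.
$$
We use the two scale-free quantities
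$$
\delta=1-\frac{b_0}{b_1}\in(0,1),\qquad \theta=\frac{\lambda+b_0}{b_1}>1 .
$$

### 2.3 Factor Subspace and Leading Eigenspace

Let $\mu_1\ge\cdots\ge\mu_p$ be the eigenvalues of $\Sigma$. Weyl's inequality gives $\mu_k\ge\theta b_1$ and $\mu_{k+1}\le b_1$. Hence the projection $P$ onto the leading $k$-dimensional eigenspace of $\Sigma$ is well defined. The projection onto the factor subspace is $\Pi=UU^T$. The two minimax risks are
$$
R_{\rm fac}=\inf_{\tilde P}\sup_\Theta\mathbb E\|\tilde P-\Pi\|_F^2,\qquad
R_{\rm eig}=\inf_{\tilde P}\sup_\Theta\mathbb E\|\tilde P-P\|_F^2 .
$$

The risk $r(\mu)=\mathbb E\|\hat P-P\|_F^2$ depends only on $n,p,k$ and the spectrum $\mu$, and is unchanged when $\mu$ is rescaled. We put
$$
r_\theta=r(\underbrace{\theta,\ldots,\theta}_{k},1,\ldots,1).
$$
This is a single Gaussian integral. It involves no optimization and can be evaluated by simulation.

## 3 Prior Specification and Bayes Rule

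### 3.1 The Aligned Prior

The aligned prior is
$$
U\sim\mathrm{Unif}(\mathbb V_{p,k}),\qquad\Lambda=\lambda I_k,\qquad\Sigma_e=b_0\Pi+b_1(I_p-\Pi).\tag{1}
$$
Under this prior $\Sigma=b_1\{I_p+(\theta-1)\Pi\}$, so $P=\Pi$. The posterior of $\Pi$ is a Bingham distribution, and the Bayes rule is classical; see Besson et al. (2011). We include the short proof because we need uniqueness.

**Lemma 3.1.** *Under (1), $\hat P$ is the unique Bayes rule for $\Pi$, up to null sets. Consequently $R_{\rm fac}\ge r_\theta$ and $R_{\rm eig}\ge r_\theta$.*

### 3.2 The Tilted Prior

Take $b_1=1$ and $p\ge 2k$. Fix $\epsilon\in(0,\delta)$ and choose $\phi$ with $\lambda\delta\cos^2\phi=(\lambda+\epsilon)(\delta-\epsilon)$. Draw $(u_1,\ldots,u_k,u_1',\ldots,u_k')$ uniformly from $\mathbb V_{p,2k}$, and set
$$
U=(u_1,\ldots,u_k),\quad\Lambda=\lambda I_k,\quad\Sigma_e=I_p-\delta\sum_{j\le k}z_jz_j^T,\quad z_j=u_j\cos\phi+u_j'\sin\phi.\tag{2}
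$$
This parameter lies in $\Theta$.

On the plane spanned by $u_j$ and $u_j'$, the matrix $\Sigma-b_0I_p$ has trace $\lambda+\delta$ and determinant $\lambda\delta\cos^2\phi$. Its eigenvalues there are therefore $\lambda+\epsilon$ and $\delta-\epsilon$. Thus $\Sigma$ has $k$ eigenvalues equal to $\theta+\epsilon$, $k$ equal to $1-\epsilon$, and all others equal to $1$.

Let $q=u_j^TPu_j$. Evaluating the quadratic form at $u_j$ gives $\lambda+\delta\sin^2\phi=q(\lambda+\epsilon)+(1-q)(\delta-\epsilon)$, and hence
$$
1-q=\frac{\epsilon(\delta-\epsilon)}{\lambda(\lambda-\delta+2\epsilon)}.\tag{3}
$$
Conjugation by $2P-I_p$ preserves $\Theta$ and fixes $\Sigma$, but it changes $\Pi$. So $\Pi$ is not identified on $\Theta$, however large $\lambda$ is.

## 4 Theoretical Results

To show that (1) is least favorable, we must compare the risk of PCA at different covariance matrices without any error term. The main tool is part (b) of the following lemma.

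**Lemma 4.1.** *Let $D,D',F,G$ be ordered $p\times p$ matrices. Let $V=(v_1,\ldots,v_p)\in O_p$ have density proportional to $\mathrm{etr}(D'VDV^T/2)$ with respect to Haar measure. Then*

*(a) $\mathbb E[v_i^TFv_i]$ is nonincreasing in $i$;*

*(b) $\mathbb E[(v_i^TFv_j)(v_i^TGv_j)]\ge0$ for all $i\ne j$.*

The proof uses the eigenvector flow of Bourgade and Yau (2017), with the two-particle observables of Bourgade et al. (2020) and Benigni (2021). Subtracting these observables to isolate an off-diagonal overlap is Benigni's idea. We compare both with independent particles, in the manner of Liggett (1985, Chapter VIII) and Giardinà et al. (2010). The additional observation is that the flow preserves monotone profiles, which fixes the sign of both comparisons. For an isotropic signal, an ordering related to (a) appears in Li et al. (2026).

**Theorem 4.2.** *Let $\mu$ and $\mu'$ be positive nonincreasing spectra with $\mu'_k>\mu'_{k+1}$. If $\mu_j/\mu_{j+1}\ge\mu'_j/\mu'_{j+1}$ for every $j<p$, then $r(\mu)\le r(\mu')$. In particular, $R_{\rm eig}=r_\theta$.*

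Theorem 4.2 holds for all $n,p>k$, and it supplies the benchmark for the unidentified target. Our main result is that this benchmark can be attained.

**Theorem 4.3.** *For every $\eta>0$ there is a constant $C$, depending only on $\eta$, such that the conditions*
$$
p\ge\Big(1-\frac{b_0}{b_1}+\eta\Big)n,\qquad n\ge Ck,\qquad\lambda\ge Cb_1\sqrt{p/n}\tag{4}
$$
*imply*
$$
R_{\rm fac}=\sup_\Theta\mathbb E\|\hat P-\Pi\|_F^2=r_\theta=R_{\rm eig}.
$$
*In that case the prior (1) is least favorable, and $\hat P$ is the only minimax estimator of $\Pi$, up to null sets. The same conclusions hold whenever $p\ge10n$, $n\ge64k$ and $\lambda\ge48\,b_1\sqrt{p/n}$.*

The theorem needs no gaps between the strengths and no bound on $\lambda_1/\lambda_k$, and $k$ may grow in proportion to $n$. The order $\sqrt{p/n}$ is the one at which a sample spike separates from the bulk. When $p/n\to\infty$, it is far below the order $p/n$ assumed by Kim and Lee.

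The next result shows that the first condition in (4) is sharp.

**Theorem 4.4.** *Fix $k$, $b_0$ and $b_1$, and let $n\to\infty$ with $p/n\to\gamma\in(0,1-b_0/b_1)$. Then the lower and upper limits of $R_{\rm fac}-R_{\rm eig}$, taken with $\lambda$ fixed, are both equal to*
$$
(1+o(1))\,\frac{k\,b_1^2}{2\lambda^2}\Big(1-\frac{b_0}{b_1}-\gamma\Big)^2\qquad\text{as }\lambda\to\infty .
$$

Thus the cost of non-identification decreases as the dimension grows, and it vanishes at $p/n=1-b_0/b_1$. The prior (2) explains the formula. For $b_1=1$ and large $\lambda$, tilting adds about $\epsilon(\delta-\epsilon)/\lambda^2$ to each squared sine. It also raises each spike by $\epsilon$, which removes about $\gamma\epsilon/\lambda^2$ of sampling error. The net increase is largest at $\epsilon=(\delta-\gamma)_+/2$.

The least favorable strengths in Theorem 4.3 are tied, whereas Kim and Lee require them to be separated. We therefore also treat prescribed strengths $\lambda_1\ge\cdots\ge\lambda_k$, which may depend on $n$, under growth conditions that correspond to theirs.

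- **A1.** $k$, $b_0$ and $b_1$ are fixed, $n\to\infty$, and $p/n\to\infty$.
- **A2.** The quantities $d_j=p/(n\lambda_j)$ are bounded.
- **A3.** The ratio $\lambda_1/\lambda_k$ is bounded.

**Theorem 4.5.** *Under (A1)–(A3), for all sufficiently large $n$,*
$$
\inf_{\tilde P}\ \sup_{U\in\mathbb V_{p,k},\ b_0I_p\preccurlyeq\Sigma_e\preccurlyeq b_1I_p}\mathbb E\|\tilde P-\Pi\|_F^2=r(\lambda_1+b_0,\ldots,\lambda_k+b_0,b_1,\ldots,b_1),
$$
*and $\hat P$ attains the infimum. The right side equals $(1+o(1))\sum_{j\le k}2b_1d_j/(1+b_1d_j)$.*

The competing estimators here may use $\Lambda$, $b_0$ and $b_1$, although PCA uses none of them. At the least favorable parameters, the columns $u_j$ of $U$ are leading eigenvectors of $\Sigma$. Every orthonormal frame $(\tilde u_j)$ with projection $\tilde P$ satisfies
$$
\sum_{j\le k}\{1-(\tilde u_j^Tu_j)^2\}\ge\tfrac12\|\tilde P-\Pi\|_F^2 .
$$
So, for any prior, the posterior eigenvector errors studied by Kim and Lee have a worst-case expected sum of at least $(1-o(1))\sum_jb_1d_j/(1+b_1d_j)$. The order $\sum_jd_j$ cannot be improved. For the subspace, no method improves on the worst-case risk of PCA even by a lower-order term.

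## 5 Conclusion

Under (4), the factor subspace can be estimated exactly as well as the leading eigenspace, although only the latter is identified. The critical aspect ratio is $1-b_0/b_1$. Our results assume Gaussian data, known $k$ and squared Frobenius loss. We have not determined the finite-sample value of $R_{\rm fac}$ below the critical ratio, or for strengths below $Cb_1\sqrt{p/n}$.

## Appendix

Rescaling $Y$, we take $b_1=1$ throughout. Then $b_0=1-\delta$ and $\lambda-\delta=\theta-1$.

## A Known Properties of Gaussian Matrices

We use three published results.

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) For $N\ge m$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** (Bourgade and Yau, 2017, Theorem 2.3, after rescaling time.) Let $B_t$ be a symmetric matrix Brownian motion, with variance $t$ off the diagonal and $2t$ on it. Let $D'$ be ordered with distinct entries. The eigenvalues $x_1(t)>\cdots>x_p(t)$ of $D'+B_t$ almost surely never meet. Given their paths, the eigenvectors are distributed, up to signs, as the solution of
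$$
dv_i=\sum_{s\ne i}\frac{d\beta_{is}}{x_i-x_s}v_s-\frac12\sum_{s\ne i}c_{is}v_i\,dt,\qquad c_{is}=(x_i-x_s)^{-2},\qquad V(0)=I_p,
$$
where the $\beta_{is}=\beta_{si}$, $i<s$, are independent standard Brownian motions.

**(F3)** (Bloemendal et al., 2016, Section 2; Paul, 2007, for simple spikes.) Let $p/n\to\gamma\in(0,1)$, and fix $k$ and $\ell>\sqrt\gamma$. Suppose that $\Sigma$ has $k$ eigenvalues equal to $1+\ell$, a fixed number (possibly zero) of fixed eigenvalues in $(0,1)$, and all others equal to $1$. Then, for deterministic unit vectors $x$,
$$
x^T\hat Px-\omega(\ell)\,x^TPx\to0\ \text{ in probability},\qquad\omega(\ell)=\frac{\ell^2-\gamma}{\ell(\ell+\gamma)} .
$$

## B Comparison of Spectra

### B.1 Proof of Lemma 3.1

Write $\Pi_{ij}=\hat\xi_i^T\Pi\hat\xi_j$. Relative to the uniform law, the posterior density of $\Pi$ is proportional to $\exp(c\sum_iw_i\Pi_{ii})$, where $c=(1-1/\theta)/2>0$. Changing the sign of a basis vector shows that the posterior mean is diagonal in this basis. Call its entries $f_i$.

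Symmetrize under the exchange of $\hat\xi_i$ and $\hat\xi_j$. This expresses $f_i-f_j$ as the integral, against a positive weight, of
$$
(\Pi_{ii}-\Pi_{jj})\sinh\{c(w_i-w_j)(\Pi_{ii}-\Pi_{jj})/2\}.
$$
Hence $f_i>f_j$ whenever $w_i>w_j$.

The posterior loss of $\tilde P$ is $2k-2\sum_if_i\tilde P_{ii}$, where the $\tilde P_{ii}$ lie in $[0,1]$ and sum to $k$. Since $w_k>w_{k+1}$ almost surely, the only minimizer is $\hat P$. Its Bayes risk is $r_\theta$. ∎

### B.2 Proof of Lemma 4.1

Write $F_{[ij]}=v_i^TFv_j$, and similarly for $G$. We use the following standard positivity principle. Suppose that $\dot y=M(t)y+z(t)$, where $M$ and $z$ are continuous, $M$ has nonnegative off-diagonal entries, $z\ge0$ and $y(0)\ge0$. Then $y(t)\ge0$ for all $t\ge0$.

**Step 1: Reduction to the flow.** The expectations in the lemma are continuous in $(D,D')$, so we may assume that $D'$ has distinct entries. The matrix $X=D'+B_1$ has density proportional to $\mathrm{etr}\{-(X-D')^2/4\}$. Given that its ordered eigenvalue matrix is $D$, its eigenvectors therefore have the law in the lemma, up to signs. Signs do not affect (a) or (b).

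It suffices to prove both statements at time $1$ for each fixed eigenvalue path in (F2). Averaging over paths with a given endpoint then gives them for almost every $D$, and continuity gives them for all $D$.

Fix such a path. The $c_{is}$ are continuous on $[0,1]$. By Itô's formula, the generator of $V$ is $\frac12\sum_{i<s}c_{is}\partial_{is}^2$, where $\partial_{is}$ differentiates along the rotation of the pair $(v_i,v_s)$.

Write $F_{[ii]}=a+y$, $F_{[jj]}=a-y$ and $F_{[ij]}=z$. The rotation of $(v_i,v_j)$ fixes $a$ and rotates $(y,z)$ at speed two. Thus
$$
\tfrac12\partial_{ij}^2y=-2y,\qquad\tfrac12\partial_{ij}^2y^2=4(z^2-y^2)=-\tfrac12\partial_{ij}^2z^2 .\tag{5}
$$
For $s\notin\{i,j\}$, the rotation of $(v_i,v_s)$ fixes $F_{[jj]}$ and rotates $(F_{[ij]},F_{[sj]})$ at unit speed. Thus
$$
\tfrac12\partial_{is}^2F_{[ii]}=F_{[ss]}-F_{[ii]},\qquad\tfrac12\partial_{is}^2F_{[ij]}^2=F_{[sj]}^2-F_{[ij]}^2 .\tag{6}
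$$

**Step 2: Monotone profiles.** The means $f_i=\mathbb EF_{[ii]}$ satisfy $\dot f_i=\sum_{s\ne i}c_{is}(f_s-f_i)$. The differences $\Delta_i=f_i-f_{i+1}$ therefore satisfy
$$
\begin{aligned}
\dot\Delta_i={}&\sum_{s<i}(c_{is}-c_{i+1,s})(\Delta_s+\cdots+\Delta_{i-1})+\sum_{s>i+1}(c_{i+1,s}-c_{is})(\Delta_{i+1}+\cdots+\Delta_{s-1})\\
&-\Big(2c_{i,i+1}+\sum_{s<i}c_{i+1,s}+\sum_{s>i+1}c_{is}\Big)\Delta_i .
\end{aligned}
$$
For $s<i$, the eigenvalue $x_s$ is closer to $x_i$ than to $x_{i+1}$. For $s>i+1$ the reverse holds. So all coefficients in the first line are positive. Since $\Delta_i(0)\ge0$, the positivity principle gives $\Delta_i(t)\ge0$. This proves (a). The same argument applies to $g_i=\mathbb EG_{[ii]}$.

**Step 3: Second moments.** Define the symmetric arrays
$$
S_{ij}=\tfrac12\mathbb E[F_{[ii]}G_{[jj]}+F_{[jj]}G_{[ii]}],\qquad\rho_{ij}=\mathbb E[F_{[ij]}G_{[ij]}],\qquad m_{ij}=\tfrac12(f_ig_j+f_jg_i).
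$$
Put $h_{ii}=S_{ii}$. For $i\ne j$, put $h_{ij}=S_{ij}+2\rho_{ij}$ and $e_{ij}=S_{ij}-\rho_{ij}$. For a symmetric array $u$ and $i\ne j$, let
$$
(Tu)_{ij}=\sum_{s\ne i,j}\{c_{is}(u_{sj}-u_{ij})+c_{js}(u_{is}-u_{ij})\},\qquad(Ju)_{ij}=c_{ij}(u_{ii}+u_{jj}-2u_{ij}).
$$
We claim that, off the diagonal,
$$
\dot e=Te,\qquad\dot m=Tm+Jm,\qquad\dot h=Th+3Jh,\tag{7}
$$
and that both $u=m$ and $u=h$ satisfy
$$
\dot u_{ii}=2\sum_{s\ne i}c_{is}(u_{is}-u_{ii}).\tag{8}
$$

For $m$, these equations follow from the product rule. All the arrays are symmetric and bilinear in $(F,G)$, so for $e$ and $h$ we may take $F=G$. The terms $Te$ and $Th$ come from (6).

It remains to consider the rotation of $(v_i,v_j)$. The quantities $e_{ij}$, $h_{ij}$, $h_{ii}$ and $h_{jj}$ are the expectations of
$$
a^2-y^2-z^2,\qquad a^2-y^2+2z^2,\qquad(a+y)^2,\qquad(a-y)^2 .
$$
By (5), the operator $\frac12\partial_{ij}^2$ sends the first three expressions to $0$, $12(y^2-z^2)$ and $4(z^2-y^2-ay)$. These have expectations $0$, $3(h_{ii}+h_{jj}-2h_{ij})$ and $2(h_{ij}-h_{ii})$. This proves (7) and (8).

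**Step 4: Comparison.** By Step 2,
$$
(Jm)_{ij}=c_{ij}(f_i-f_j)(g_i-g_j)\ge0 .
$$
Off the diagonal, (7) gives
$$
\frac d{dt}(m-e)=T(m-e)+Jm,\qquad\frac d{dt}(h-m)=(T+3J)(h-m)+2Jm .
$$
The first system involves only off-diagonal entries, and the second is completed by (8). Both start from zero, because $V(0)=I_p$. The positivity principle gives $h_{ij}\ge m_{ij}\ge e_{ij}$. Hence $3\rho_{ij}=h_{ij}-e_{ij}\ge0$. ∎

### B.3 Proof of Theorem 4.2

When $\Sigma=\mathrm{diag}(\mu)$, let $A$ denote the upper left $k\times k$ block of $\hat P$. Put $H(\mu)=\mathbb E\,\mathrm{tr}A$, so that $r(\mu)=2k-2H(\mu)$.

**Step 1: A pathwise derivative.** For a diagonal matrix $G$, let $Y_t=e^{tG/2}Y$. Then $\dot W=(GW+WG)/2$. Wherever $w_k>w_{k+1}$, first-order perturbation of the spectral projection gives
$$
\frac d{dt}\mathrm{tr}A=\sum_{i\le k<j}\frac{w_i+w_j}{w_i-w_j}P_{[ij]}G_{[ij]},\tag{9}
$$
where the brackets now refer to the basis $(\hat\xi_i)$. If $G$ vanishes outside its first $k$ diagonal entries, then also
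$$
\sum_{i\le k<j}P_{[ij]}G_{[ij]}=\mathrm{tr}\{\hat PP(I_p-\hat P)G\}=\sum_{l\le k}G_{ll}(A-A^2)_{ll}.\tag{10}
$$

**Step 2: Taking expectations.** Real matrices with a repeated singular value form a semialgebraic set $\mathcal Z$ of codimension at least two. The matrices $Y$ whose path meets $\mathcal Z$ form a smooth image of $\mathcal Z\times\mathbb R$, which is a null set. So (9) holds almost surely for all $t$.

For $t$ in a compact interval, the density of $Y_t$ is bounded by a constant multiple of one isotropic Gaussian density. Under the latter, the joint density of the nonzero $w_i$ contains the factor $w_k-w_{k+1}$, so $w_1/(w_k-w_{k+1})$ is integrable. By Fubini's theorem, we may integrate (9) in $t$ and take expectations.

**Step 3: The sign.** Let $\Sigma$ and $G$ be ordered, and let $t\ge0$. Then $\Sigma_t=e^{tG}\Sigma$ and $-\Sigma_t^{-1}$ are ordered. Choose the signs of the sample eigenvectors, and the basis of the null space of $W$, uniformly at random.

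Under covariance $I_p$, the resulting eigenvector matrix $V$ is Haar distributed and independent of $w$. Multiplying by the likelihood ratio, we see that under $\Sigma_t$ its conditional density given $w$ is proportional to $\mathrm{etr}\{-\Sigma_t^{-1}V\mathrm{diag}(w)V^T/2\}$. Lemma 4.1(b) gives $\mathbb E[P_{[ij]}G_{[ij]}\mid w]\ge0$. Each weight in (9) is at least one, so for almost every $t\ge0$,
$$
\frac{dH}{dt}\ge\mathbb E\sum_{i\le k<j}P_{[ij]}G_{[ij]}\ge0 .\tag{11}
$$

The hypothesis of the theorem says that $G=\mathrm{diag}\{\log(\mu_j/\mu_j')\}$ is ordered. Starting from $\mathrm{diag}(\mu')$ and integrating (11) over $[0,1]$ gives $r(\mu)\le r(\mu')$.

Every spectrum arising from $\Theta$ has $\mu_k/\mu_{k+1}\ge\theta$, so $r(\mu)\le r_\theta$. Together with Lemma 3.1, this gives $R_{\rm eig}=r_\theta$. ∎

## C Lemmas on the Factor Subspace

Fix a parameter in $\Theta$. Let $\xi_1,\ldots,\xi_p$ be orthonormal eigenvectors of $\Sigma$, and put $q_l=\xi_l^T\Pi\xi_l$. Reflection along any $\xi_l$ preserves the law of $Y$. Hence $\mathbb E\hat P=\sum_l\alpha_l\xi_l\xi_l^T$, where $0\le\alpha_l\le1$ and $\sum_{l\le k}\alpha_l=H(\mu)$. It follows that
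$$
\mathbb E\,\mathrm{tr}(\hat P\Pi)=\sum_l\alpha_lq_l\ge H(\mu)-\sum_{l\le k}(1-q_l).\tag{12}
$$

The first lemma shows that an eigenvector can leave the factor subspace only if its eigenvalue rises above $\theta$.

**Lemma C.1.** *For $l\le k$, let $\epsilon_l=\min(\mu_l-\theta,\delta/2)$. Then*
$$
1-q_l\le\frac{\epsilon_l(\delta-\epsilon_l)}{(\theta-1)^2}.
$$

*Proof.* Let $L=U\Lambda U^T$, $c=b_0+\delta/2$ and $\tau=\mu_l-c$. The eigenvector equation gives $(\tau I_p-L)\xi_l=(\Sigma_e-cI_p)\xi_l$, and the right side has norm at most $\delta/2$.

On the orthogonal complement of the factor subspace, $\tau I_p-L$ is multiplication by $\tau$. On the factor subspace, its singular values are at least $\beta=(\lambda-\tau)_+=\delta/2-\epsilon_l$. Hence $\tau^2(1-q_l)+\beta^2q_l\le\delta^2/4$, that is,
$$
(\tau^2-\beta^2)(1-q_l)\le\delta^2/4-\beta^2=\epsilon_l(\delta-\epsilon_l).
$$
Finally, $\tau+\beta\ge\tau-\beta\ge\lambda-\delta=\theta-1$. ∎

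To measure the benefit of a higher eigenvalue, define
$$
\gamma_*=\frac{(\theta-1)^2}{\theta+1}\,\inf\ \mathbb E\,\lambda_{\min}(A-A^2),
$$
where the infimum is over $\Sigma=\mathrm{diag}(\mu_1,\ldots,\mu_k,1,\ldots,1)$ with $\theta+1\ge\mu_1\ge\cdots\ge\mu_k\ge\theta$.

**Lemma C.2.** *For all $n,p>k$ and $\theta>1$,*
$$
\sup_\Theta\mathbb E\|\hat P-\Pi\|_F^2\le r_\theta+\frac{k(\delta-\gamma_*)_+^2}{2(\theta-1)^2}.
$$

*Proof.* Let $\mu'=(\theta+\epsilon_1,\ldots,\theta+\epsilon_k,1,\ldots,1)$. The ratio $\mu_l/\mu'_l$ equals $\max\{1,\mu_l/(\theta+\delta/2)\}$ for $l\le k$, and equals $\mu_l\le1$ for $l>k$. It is therefore nonincreasing in $l$, and Theorem 4.2 gives $H(\mu)\ge H(\mu')$.

Join $(\theta,\ldots,\theta,1,\ldots,1)$ to $\mu'$ by the path whose $l$th spike is $\min(\theta+\epsilon_l,s)$, for $\theta\le s\le\theta+\delta/2$. Let $N(s)$ be the number of indices $l$ with $\theta+\epsilon_l>s$. In the time variable $\log s$, each piece of this path has the form used in (11), with $G$ the projection onto the first $N(s)$ coordinates. By (10) and (11),
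$$
\frac{dH}{ds}\ge\frac{N(s)}s\,\mathbb E\,\lambda_{\min}(A-A^2)\ge\frac{\gamma_*N(s)}{(\theta-1)^2}.
$$

We have $\int N(s)\,ds=\sum_l\epsilon_l$. Combining this with (12) and Lemma C.1 yields
$$
\mathbb E\|\hat P-\Pi\|_F^2\le r_\theta+\frac2{(\theta-1)^2}\sum_{l\le k}\epsilon_l(\delta-\gamma_*-\epsilon_l).
$$
Each summand is at most $(\delta-\gamma_*)_+^2/4$. ∎

**Lemma C.3.** *(a) Along any sequence with $k/n\to0$, $\liminf p/n>0$ and $\theta\sqrt{n/p}\to\infty$, we have $\gamma_*\ge\min(p/n,2)-o(1)$.*

*(b) If $p\ge10n$, $n\ge64k$ and $\theta\ge48\sqrt{p/n}$, then $\gamma_*>1$.*

*Proof.* Take any $\Sigma$ in the definition of $\gamma_*$. Split $Y$ into its first $k$ rows $Y_1=\mathrm{diag}(\mu_1,\ldots,\mu_k)^{1/2}Z$ and its remaining rows $Y_2$. The matrices $Z$ and $Y_2$ are independent and standard Gaussian. Let $\hat Q$ be the projection onto the leading $k$-dimensional eigenspace of $Y^TY=Y_1^TY_1+Y_2^TY_2$.

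Every eigenvalue $a$ of $A$ equals $\|Px\|^2$ for some unit vector $x$ in the range of $\hat P$. Such an $x$ is proportional to $Yv$ for a unit vector $v$ in the range of $\hat Q$. Therefore
$$
\frac1{a(1-a)}=2+\frac{\|Y_1v\|^2}{\|Y_2v\|^2}+\frac{\|Y_2v\|^2}{\|Y_1v\|^2}.\tag{13}
$$

(a) The hypotheses imply $n\to\infty$, $k/p\to0$ and $\theta\to\infty$. Let $Q$ be the projection onto the row space of $Y_1$, and let $N=Y_2^TY_2-(p-k)I_n$. By (F1), the $k$ squared singular values of $Y_1$ are uniformly $n\theta(1+o_P(1))$, and $\|N\|=O_P(\sqrt{np})=O_P(p)$. Since $Q$ is independent of $Y_2$, (F1) also gives $\|QNQ\|=o_P(p)$.

The Davis–Kahan theorem, applied to $Y_1^TY_1+N$, gives
$$
\|\hat Q-Q\|=O_P\{\sqrt{np}/(n\theta)\}=o_P(1).
$$
For unit $v$ in the range of $\hat Q$, we have $|v^TNv|\le\|QNQ\|+2\|N\|\|\hat Q-Q\|=o_P(p)$. Hence, uniformly in such $v$,
$$
\|Y_1v\|^2=n\theta(1+o_P(1)),\qquad\|Y_2v\|^2=p(1+o_P(1)).
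$$
By (13), $1/\{\theta a(1-a)\}=n/p+o_P(1)$, uniformly over the eigenvalues $a$. These estimates are uniform in $\Sigma$. Since $A-A^2$ is always positive semidefinite, (a) follows on taking expectations.

(b) Put $s_\pm=\sqrt{p-k}\pm\frac32\sqrt n$. By (F1), with probability at least $1-2e^{-9/2}-2e^{-8}>0.97$, the singular values of $Z$ lie in $[\frac12\sqrt n,\frac32\sqrt n]$ and those of $Y_2$ lie in $[s_-,s_+]$. The hypotheses give
$$
\theta\ge150,\qquad s_-^2\ge0.27p,\qquad s_+^2\le2.2p,\qquad s_+^2-s_-^2\le6\sqrt{np}\le n\theta/8 .
$$
On this event $w_k\ge n\theta/4+s_-^2$, so $\|Y_1v\|^2\ge w_k-s_+^2\ge n\theta/8$. By (13),
$$
\frac1{a(1-a)}\le2+\frac{2.25\,n(\theta+1)}{0.27\,p}+\frac{17.6\,p}{n\theta}\le2+0.834(\theta+1)+0.008\,\theta\le0.9\,\theta .
$$
Thus $\gamma_*\ge\dfrac{0.97\,(\theta-1)^2}{0.9\,\theta(\theta+1)}>1$. ∎

## D Minimax Risk of the Factor Subspace

### D.1 Proof of Theorem 4.3

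Suppose first that $\gamma_*\ge\delta$. Lemmas 3.1 and C.2 give
$$
r_\theta\le R_{\rm fac}\le\sup_\Theta\mathbb E\|\hat P-\Pi\|_F^2\le r_\theta,
$$
and $R_{\rm eig}=r_\theta$ by Theorem 4.2. Thus (1) is least favorable. Any minimax estimator is a Bayes rule for (1), so it equals $\hat P$ almost surely.

The explicit conditions give $\gamma_*>1>\delta$, by Lemma C.3(b) and $\theta\ge\lambda$.

It remains to show that (4) implies $\gamma_*\ge\delta$ for some $C=C(\eta)$. If not, there is a sequence of values of $(n,p,k,\delta,\lambda)$ that satisfy (4) with $C\to\infty$ and have $\gamma_*<\delta$. Lemma C.3(a) applies to this sequence and gives $\gamma_*\ge\delta+\min(\eta,1)-o(1)$, a contradiction. ∎

### D.2 Proof of Theorem 4.4

**Upper bound.** Lemma C.3(a), applied along diagonal sequences, gives $\liminf_{\lambda\to\infty}\liminf_{n\to\infty}\gamma_*\ge\gamma$. The upper bound then follows from Lemma C.2 and $R_{\rm eig}=r_\theta$.

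**Lower bound.** Use the prior (2) with $\epsilon=(\delta-\gamma)/2$, and let $\lambda$ be large. By (F3) and rotation invariance,
$$
\mathrm{tr}(\hat P\Pi)\to k\rho\ \text{ in probability},\qquad\rho=q\,\omega(\theta-1+\epsilon).
$$
Since $\rho\to1$ as $\lambda\to\infty$, we may assume that $k\rho>k-1/2$.

Let $M=\mathbb E[\Pi\mid Y]$. Then $0\preccurlyeq M\preccurlyeq I_p$ and $\mathrm{tr}M=k$. The matrix $M$ is an orthogonally equivariant function of $W$, and conjugation by $2\hat P-I_p$ fixes $W$. Hence $M$ commutes with $\hat P$.

Suppose that $\mathrm{tr}(M\hat P)\ge k-1/2$. Then the eigenvalues of $M$ are at least $1/2$ on the range of $\hat P$ and at most $1/2$ on its complement. In that case $\hat P$ minimizes the posterior loss. This event has probability tending to one, because $\mathrm{tr}(M\hat P)=\mathbb E[\mathrm{tr}(\hat P\Pi)\mid Y]\to k\rho$ in $L^1$.

The loss is bounded, so the Bayes risk tends to $2k(1-\rho)$. By (F3), $r_\theta\to2k\{1-\omega(\theta-1)\}$. Using (3) and $\omega'(\ell)=\gamma\ell^{-2}+O(\ell^{-3})$, we obtain
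$$
\liminf_n\,(R_{\rm fac}-R_{\rm eig})\ge2k\{\omega(\theta-1)-\rho\}=\frac{2k\,\epsilon(\delta-\gamma-\epsilon)}{\lambda^2}+O(\lambda^{-3}).
$$
The leading term equals $k(\delta-\gamma)^2/(2\lambda^2)$. ∎

### D.3 Proof of Theorem 4.5

Put $\theta_j=\lambda_j+b_0$, $\mu^0=(\theta_1,\ldots,\theta_k,1,\ldots,1)$ and $d=p/(n\theta_k)$. Then $\theta_k\to\infty$ and $d$ is bounded. Below, $c$ denotes positive constants that do not depend on $n$.

**Step 1: Lower bound.** Let $\Sigma=O\,\mathrm{diag}(\mu^0)O^T$ with $O$ Haar distributed, and let $U$ consist of the first $k$ columns of $O$. This corresponds to $\Sigma_e=b_0\Pi+(I_p-\Pi)$.

Given $Y$, the matrix $V=O^T(\hat\xi_1,\ldots,\hat\xi_p)$ has the law in Lemma 4.1, with $D=\mathrm{diag}(w)$ and $D'=-\mathrm{diag}(\mu^0)^{-1}$. By sign symmetry, the posterior mean of $\Pi$ is diagonal in the basis $(\hat\xi_i)$. By Lemma 4.1(a), with $F=\mathrm{diag}(I_k,0)$, its entries are nonincreasing. So $\hat P$ is a Bayes rule, and the minimax risk is at least $r(\mu^0)$.

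**Step 2: Misalignment.** For arbitrary $(U,\Sigma_e)$, put $K=\Sigma_e-b_0I_p$. Then $0\preccurlyeq K\preccurlyeq I_p$, so $\theta_l\le\mu_l\le\theta_l+1$ for $l\le k$. Since $(\Sigma-\theta_jI_p)u_j=Ku_j$ and $\mu_{k+1}\le1$,
$$
(\theta_k-1)^2\|(I_p-P)u_j\|^2\le\|Ku_j\|^2\le u_j^TKu_j .
$$
Sum over $j$ and use $\mathrm{tr}(U^T\Sigma U)\le\sum_{l\le k}\mu_l$. This gives
$$
\sum_{l\le k}(1-q_l)\le(\theta_k-1)^{-2}\sum_{l\le k}(\mu_l-\theta_l).\tag{14}
$$

**Step 3: Raising one spike.** Let $\Sigma=\mathrm{diag}(\mu_1,\ldots,\mu_k,1,\ldots,1)$ with $\mu_j\in[\theta_j,\theta_j+1]$. We claim that, for large $n$ and uniformly over such $\Sigma$,
$$
\partial H/\partial\log\mu_l\ge cd,\qquad l\le k.\tag{15}
$$
Raising a single spike need not correspond to an ordered $G$, so we estimate (9) directly.

With the notation of Lemma C.3, let $\mathcal E$ be the event that the singular values of $Z$ lie in $[\sqrt n/2,2\sqrt n]$ and those of $Y_2$ lie within $2\sqrt n$ of $\sqrt{p-k}$. By (F1), $\mathbb P(\mathcal E^c)=O(e^{-cn})$.

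Let $\chi\sim\chi^2_n$ be the squared length of row $l$ of $Z$. Let $\varphi(s)$ be the value of $k-\mathrm{tr}A$ after that row is rescaled to squared length $s$. The function $\varphi$ is independent of $\chi$, and the score for $\log\mu_l$ is $(\chi-n)/2$. Hence
$$
\frac{\partial H}{\partial\log\mu_l}=\frac12\,\mathbb E\big[\{\varphi(n)-\varphi(\chi)\}(\chi-n)\big].\tag{16}
$$

On $\mathcal E$ we have $\chi\in[n/4,4n]$. For every $s$ between $n$ and $\chi$, the rescaled data satisfy $s_i(Y_1)^2\asymp n\theta_k$ for $i\le k$, and $\|Y_2^TY_2-pI_n\|=o(p)$. Let $\hat v_1,\ldots,\hat v_n$ be their right singular vectors. Weyl's inequality gives
$$
w_i=s_i(Y_1)^2+p+o(p)\quad(i\le k),\qquad w_j=p+o(p)\quad(k<j\le n).\tag{17}
$$
Since $p=O(n\theta_k)$, every unit $v$ in the range of $\hat Q$ has $\|Y_1v\|^2\asymp n\theta_k$. By (13), $\lambda_{\min}(A-A^2)\ge cd$.

For $i\le k$, (17) also gives $\|Y_1\hat v_i\|^2=s_i(Y_1)^2+o(p)$. Subtracting these from $\|Y_1\|_F^2$ shows that $\sum_{j>k}\|Y_1\hat v_j\|^2=o(p)$. Therefore
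$$
\sum_{k<j\le n}\|P\hat\xi_j\|^2=\sum_{k<j\le n}\|Y_1\hat v_j\|^2/w_j=o(1).
$$

Apply (9) with $G$ the projection onto coordinate $l$. The weights equal $1+O(d)$ for $j\le n$, and exactly $1$ for $j>n$. Moreover, $|P_{[ij]}G_{[ij]}|\le\|P\hat\xi_j\|^2$. By (10),
$$
-s\varphi'(s)=(A-A^2)_{ll}+o(d)\ge cd .
$$
Thus $\mathcal E$ contributes at least $cd\,\mathbb E[(\chi-n)^2;\mathcal E]/n$ to (16), which is of order $d$.

For the complement, note that
$$
k-\mathrm{tr}A=\sum_{i\le k}\|Y_2\hat v_i\|^2/w_i .\tag{18}
$$
So both $\varphi(n)$ and $\varphi(\chi)$ are at most $\Phi=k\|Y_2\|^2s_k(Y_1)^{-2}\max(1,\chi/n)$. The variable $s_k(Z)^{-2}$ is at most $\mathrm{tr}\{(ZZ^T)^{-1}\}$, which is a sum of $k$ inverse $\chi^2_{n-k+1}$ variables. Together with (F1), this gives $\mathbb E\Phi^2=O(d^2)$. By Hölder's inequality, $\mathcal E^c$ contributes $O(d\sqrt n\,e^{-cn})=o(d)$ to (16). This proves (15).

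**Step 4: Upper bound.** Return to an arbitrary $(U,\Sigma_e)$. By Theorem 4.2, (15) and (A3),
$$
H(\mu)\ge H(\mu_1,\ldots,\mu_k,1,\ldots,1)\ge H(\mu^0)+\frac{c\,p}{n\theta_k^2}\sum_{l\le k}(\mu_l-\theta_l).
$$
Since $p/n\to\infty$, the last term is at least the right side of (14) for all large $n$, uniformly in $(U,\Sigma_e)$. Then (12) gives $\mathbb E\|\hat P-\Pi\|_F^2\le r(\mu^0)$.

**Step 5: The asymptotic value.** At $\mu^0$, (F1) gives $s_i(Y_1)^2=n\lambda_i(1+o_P(1))$. By (17) and (18),
$$
k-\mathrm{tr}A=(1+o_P(1))\sum_{j\le k}\frac{d_j}{1+d_j}.
$$
The bound $\mathbb E\Phi^2=O(d^2)$ makes $(k-\mathrm{tr}A)/d$ uniformly integrable, so the same equivalence holds in expectation. Restoring the scale replaces $d_j$ by $b_1d_j$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Benigni, L. (2021). Fermionic eigenvector moment flow. *Probability Theory and Related Fields* 179.

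Besson, O., Dobigeon, N. and Tourneret, J.-Y. (2011). Minimum mean square distance estimation of a subspace. *IEEE Transactions on Signal Processing* 59.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probability Theory and Related Fields* 164.

Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Communications in Mathematical Physics* 350.

Bourgade, P., Yau, H.-T. and Yin, J. (2020). Random band matrices in the delocalized phase I: Quantum unique ergodicity and universality. *Communications on Pure and Applied Mathematics* 73.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *Annals of Statistics* 41.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

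Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Giardinà, C., Redig, F. and Vafayi, K. (2010). Correlation inequalities for interacting particle systems with duality. *Journal of Statistical Physics* 141.

Kim, S. and Lee, J. (2026). Bayesian estimation of the eigenstructure in high-dimensional approximate factor models. arXiv:2606.24652.

Li, X., Cohen, J. and Puzis, R. (2026). Compact and infinite-order error analysis for null-space SVD estimation. arXiv:2608.30374.

Liggett, T. M. (1985). *Interacting Particle Systems*. Springer.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* 41.

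Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Annals of Statistics* 45.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics* 50.
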